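# A note on flat outputs: A short proof of the signal generator fundamental lemma in the SISO case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Yang and Lee's relaxation of Willems' fundamental lemma. A controllable single-input-single-output (SISO) linear system of order $n$ is driven by a minimal autonomous linear signal generator of dimension $N_g$, and we ask whether the recorded windows of length $L$ span all possible ones. They never do if $N_g<L$. Suppose that $N_g\ge L$ and that at least $N_g+n+L-1$ samples are recorded. Then the rank–nullity theorem, applied to a flat output, confines the failing initial states to finitely many affine subspaces of dimension at most $L+n-1-N_g$. This one bound gives success for almost all initial states when $N_g\ge L$, and for all of them when $N_g\ge L+n$. It does not need the original assumption that the system and the generator have disjoint spectra. Under that assumption, we also recover the exact formula for the exceptional set. The argument carries over to continuous time.

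## I. Introduction

Many data-driven control methods represent an unknown linear time-invariant (LTI) system by the windows of one recorded trajectory. Willems' fundamental lemma [1] justifies this. For a controllable system of order $n$, an input that is persistently exciting of order $L+n$ yields windows of length $L$ that span all such windows. We call data with this spanning property informative. Other proofs of the lemma are given in [2] and, building on [3], in [4].

Later work asked how much of this excitation is needed. Order $L+n$ is necessary if one input must serve every controllable system and every initial state [5]. For single-input systems, Markovsky, Prieto-Araujo, and Dörfler [6] modeled the input as the response of an autonomous system. They showed that excitation beyond order $L$ is needed only for special initial states, which they described through a Sylvester equation. Yang and Lee [7, Theorem 1] stated the resulting trichotomy in terms of the dimension of a signal generator, with an explicit data length and an explicit exceptional set. Their theorem is the subject of this note.

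The proof in [7] computes the rank of the input–output Hankel matrix. It uses a factorization based on the Sylvester equation, a Toeplitz identity, a controllability decomposition, the Popov–Belevitch–Hautus test, and block eliminations. Two appendix lemmas complete it, one showing that almost every vector is cyclic and one solving the Sylvester equation in companion form.

We work instead with one scalar signal, a flat output $\ell$ of the system. If the data is not informative, then $\ell$ obeys a recurrence of order less than $L+n$. The input is obtained by filtering $\ell$, so it accounts for $N_g$ dimensions of the solution space of that recurrence. At most $L+n-1-N_g$ dimensions remain for the initial state.

Several ingredients are known. The flat output is that of the controller canonical form [8], and flat outputs are used for a continuous-time fundamental lemma in [9]. A factorization of the data matrix through a latent Hankel matrix of depth $L+n$ appears in [10, Corollary 1]. Filtering by the characteristic polynomial is the main device of [3], [4]. Step 1 of our proof is the usual argument behind Kronecker's theorem on Hankel matrices [11], and Step 3 uses the change of variables of [6], [7]. What we add is the dimension count in Step 2.

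The contributions, all for controllable SISO systems and minimal generators, are as follows.

(a) We prove all of [7, Theorem 1] by elementary linear algebra, using neither Willems' lemma nor any lemma of [7] (Section III).

(b) We show that its "almost all" and "all" conclusions remain true when the system and the generator share eigenvalues, and we bound the dimension of the exceptional set (Section III).

(c) We obtain the continuous-time version [7, Theorem 2] from the same argument (Section IV).

Section II fixes the setting, and Section V concludes.

*Notation:* We write $\mathscr C_k(A,B)=[B\ \ AB\ \cdots\ A^{k-1}B]$ and $\mathscr O_k(C,A)=\mathscr C_k(A^\top,C^\top)^\top$, omitting $k$ when it equals the size of $A$. Discrete-time signals are defined for $t=0,1,2,\dots$, and $q$ is the shift, $(qs)(t)=s(t+1)$. The $k$-window of a scalar signal $s$ is $s^{\langle k\rangle}(t)=[s(t)\ \cdots\ s(t+k-1)]^\top$. Polynomials are real, and $f$ *annihilates* $s$ if $f(q)s=0$.

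## II. Preliminaries

We study the SISO system

$$
x(t+1)=Ax(t)+Bu(t)\in\mathbb R^n,\qquad y(t)=Cx(t)+Du(t),\tag{1}
$$

with $(A,B)$ controllable, and we put $a(z)=\det(zI-A)$. Observability of $(C,A)$ is assumed only where stated.

### A. Windows and informative data

Fix $L\ge1$. Starting from a state $\xi\in\mathbb R^n$, an input window $v\in\mathbb R^L$ produces the input–output window

$$
\begin{bmatrix}v\\ \mathscr T_Lv+\mathscr O_L(C,A)\,\xi\end{bmatrix},\tag{2}
$$

where $\mathscr T_L$ is a matrix that depends only on the system and $L$. These windows form a linear space $\mathscr B_L$ of dimension $L+\operatorname{rank}\mathscr O_L(C,A)$.

The first $T$ samples of a trajectory give the Hankel matrix

$$
\mathscr H_{L,T}(u,y)=\begin{bmatrix}u^{\langle L\rangle}(0)&\cdots&u^{\langle L\rangle}(T-L)\\ y^{\langle L\rangle}(0)&\cdots&y^{\langle L\rangle}(T-L)\end{bmatrix},
$$

whose columns belong to $\mathscr B_L$. The data is *informative for $L$* if these columns span $\mathscr B_L$.

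### B. Signal generators and recurrences

The input is produced by the signal generator

$$
w(t+1)=S_gw(t)\in\mathbb R^{N_g},\qquad w(0)=w_0,\qquad u(t)=L_gw(t),\tag{3}
$$

and we put $p(z)=\det(zI-S_g)$. Only $T$ samples are recorded, but for the analysis we let (1) and (3) run for all $t\ge0$.

**Assumption 1.** The generator is minimal, that is, $\mathscr O(L_g,S_g)$ and $\mathscr C(S_g,w_0)$ are invertible.

This combines Assumptions 1 and 2 of [7]. We use two elementary facts.

**(F1)** The polynomial $p$ annihilates $u$, by the Cayley–Hamilton theorem. The signals $u,qu,\dots,q^{N_g-1}u$ are linearly independent, because their $N_g$-windows at $t=0$ are the columns of the invertible matrix $\mathscr O(L_g,S_g)\,\mathscr C(S_g,w_0)$.

**(F2)** For a monic polynomial $m$, let $K_m$ be the space of scalar signals annihilated by $m$. It is invariant under $q$. Its elements are determined by their first $\deg m$ values, which are arbitrary, so $\dim K_m=\deg m$.

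## III. The fundamental lemma by counting dimensions

### A. Factoring the data through a flat output

The next lemma is the controller canonical form, stated for signals.

**Lemma 1.** *There are a row vector $h$ and matrices $P$ and $M$ such that, along every trajectory of (1), the scalar signal $\ell=hx$ satisfies*

$$
x(t)=P\ell^{\langle n\rangle}(t),\qquad u=a(q)\ell,\qquad \begin{bmatrix}u^{\langle L\rangle}(t)\\ y^{\langle L\rangle}(t)\end{bmatrix}=M\ell^{\langle L+n\rangle}(t).\tag{4}
$$

*The data is informative for $L$ whenever the vectors $\ell^{\langle L+n\rangle}(t)$, $0\le t\le T-L$, span $\mathbb R^{L+n}$.*

*Proof.* Choose $h$ with $h\,\mathscr C(A,B)=[0\ \cdots\ 0\ \ 1]$. Then

$$
q^j\ell=hA^jx\quad(0\le j<n),\qquad q^n\ell=hA^nx+u,
$$

so $a(q)\ell=h\,a(A)x+u=u$. The matrix $\mathscr O(h,A)\,\mathscr C(A,B)$ has ones on its antidiagonal and zeros above it. Hence $\mathscr O(h,A)$ is invertible, and we take $P$ to be its inverse.

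Now $u(t)$ and $y(t)$ are fixed linear functions of $\ell^{\langle n+1\rangle}(t)$, which gives $M$ and shows that $\mathscr B_L\subseteq\operatorname{im}M$. Under the spanning condition, the columns of $\mathscr H_{L,T}(u,y)$ span $\operatorname{im}M$, and therefore $\mathscr B_L$. ∎

### B. Main theorem

The following assumption, which is Assumption 3 of [7], is needed only to write down the exceptional set of that paper.

**Assumption 2.** No eigenvalue of $A$ is an eigenvalue of $S_g$.

Under it, the Sylvester equation $A\Pi+BL_g=\Pi S_g$ has exactly one solution $\Pi$ [11]. For $N_g\ge L$, write $\Pi\,\mathscr O(L_g,S_g)^{-1}=[\Gamma_1\ \ \Gamma_2]$, where $\Gamma_1$ has $L$ columns and $\Gamma_2$ is empty if $N_g=L$. The exceptional set of [7] is

$$
E=\Big\{\Pi w_0+\bar x_0:\ \operatorname{rank}\big(\mathscr O_L(C,A)\,[\Gamma_2\ \ \mathscr C(A,\bar x_0)]\big)<\operatorname{rank}\mathscr O_L(C,A)\Big\}.\tag{5}
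$$

**Theorem 1.** *Let the controllable system (1) be driven by a generator (3) satisfying Assumption 1. Let $F$ be the set of initial states $x(0)$ for which the data of length $T$ is not informative for $L$.*

*(a) If $N_g<L$, then $F=\mathbb R^n$ for every $T$.*

*(b) If $L\le N_g<L+n$ and $T\ge N_g+n+L-1$, then $F$ is contained in a finite union of affine subspaces of dimension at most $L+n-1-N_g$. In particular, $F$ has Lebesgue measure zero. If Assumption 2 also holds, then $F=E$.*

*(c) If $N_g\ge L+n$ and $T\ge N_g+n+L-1$, then $F=\emptyset$.*

Under Assumption 2, part (b) says that $E$ has measure zero and that the data is informative for every $x(0)\notin E$. Thus Theorem 1 contains [7, Theorem 1].

The choice $L=N_g=n+1$ gives the following. It is stated in [7, Corollary 2] for almost all $A$, and it now holds without that restriction.

**Corollary 1.** *Let (1) be controllable and observable, and let (3) satisfy Assumption 1 with $N_g=n+1$. Then $\operatorname{rank}\mathscr H_{n+1,\,3n+1}(u,y)=2n+1$ for all $x(0)$ outside a finite union of affine hyperplanes.*

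*Proof of Theorem 1.* If $N_g<L$, then $p(q)u=0$ is a nontrivial linear relation satisfied by every recorded input window. Since $v$ in (2) is arbitrary, (a) follows. From now on, let $N_g\ge L$ and $T-L+1\ge N_g+n$.

*Step 1: Failure forces a short recurrence.* Let $x(0)\in F$. By Lemma 1, some nonzero row vector is orthogonal to $\ell^{\langle L+n\rangle}(t)$ for all $0\le t\le T-L$. Read its entries as the coefficients of a polynomial $f\ne0$ with $\deg f<L+n$. Then the signal $f(q)\ell$ begins with at least $N_g+n$ zeros.

Since $p(q)a(q)\ell=p(q)u=0$, the polynomial $pa$, of degree $N_g+n$, annihilates $\ell$ and hence $f(q)\ell$. By (F2), $f(q)\ell=0$. By Bézout's identity, $m=\gcd(f,pa)$ also annihilates $\ell$. Thus

$$
\ell\in K_m\quad\text{for some monic divisor $m$ of $pa$ with }\deg m\le L+n-1.\tag{6}
$$

*Step 2: Counting dimensions.* Fix a polynomial $m$ that occurs in (6) for some initial state, and consider the linear map $a(q):K_m\to K_m$. Its image contains $u=a(q)\ell$ and all shifts $q^ju=a(q)q^j\ell$, so its rank is at least $N_g$ by (F1). By rank–nullity, the solutions $\ell\in K_m$ of $a(q)\ell=u$ form an affine space whose dimension $d$ satisfies

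$$
0\le d\le\deg m-N_g\le L+n-1-N_g.\tag{7}
$$

If $N_g\ge L+n$, this is impossible, which proves (c).

Otherwise, recall that $x(0)=P\ell^{\langle n\rangle}(0)$ is linear in $\ell$. The initial states with $\ell\in K_m$ therefore lie in an affine subspace of dimension at most $L+n-1-N_g\le n-1$. As $pa$ has finitely many monic divisors, this proves (b), apart from the formula $F=E$.

*Step 3: Identifying $F$ with $E$.* Let Assumption 2 hold, and put $\bar x=x-\Pi w$ and $\bar x_0=\bar x(0)$. The Sylvester equation gives $\bar x(t+1)=A\bar x(t)$, so $a(q)\bar x=0$. Let $V$ be the span of the pairs $(w(t),\bar x(t))$, $0\le t\le T-L$. Applying $a(q)$ to this sequence of pairs shows that $V$ contains $(a(S_g)S_g^tw_0,\,0)$ for $0\le t<N_g$. These vectors span $\mathbb R^{N_g}\times\{0\}$, because $a(S_g)$ and $\mathscr C(S_g,w_0)$ are invertible. Hence

$$
V=\mathbb R^{N_g}\times\operatorname{im}\mathscr C(A,\bar x_0).\tag{8}
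$$

The recorded window at time $t$ is (2) with $v=\mathscr O_L(L_g,S_g)w(t)$ and $\xi=\Pi w(t)+\bar x(t)$. In the coordinates $(v,v')=\mathscr O(L_g,S_g)w$, we have $\Pi w=\Gamma_1v+\Gamma_2v'$. By (8), the recorded windows therefore span exactly the windows (2) with

$$
v\in\mathbb R^L,\qquad \xi\in\Gamma_1v+\operatorname{im}[\Gamma_2\ \ \mathscr C(A,\bar x_0)].
$$

These fill $\mathscr B_L$ if and only if $\mathscr O_L(C,A)[\Gamma_2\ \ \mathscr C(A,\bar x_0)]$ has the same image as $\mathscr O_L(C,A)$, that is, if and only if $x(0)\notin E$. ∎

**Remark 1.** The dimension bound in (b) is attained. In case (b), suppose that Assumption 2 holds, $(C,A)$ is observable, $L\ge n$, and $A$ has $n$ distinct real eigenvalues. Let $k=L+n-1-N_g$, and let $\bar x_0$ range over the span of $k$ independent eigenvectors of $A$. By (8), the recorded windows span a space of dimension at most $N_g+k=L+n-1<\dim\mathscr B_L$. So $F$ contains an affine subspace of dimension $k$.

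## IV. The continuous-time case

Consider now

$$
\dot x=Ax+Bu,\quad y=Cx+Du,\qquad \dot w=S_gw,\quad w(0)=w_0,\quad u=L_gw,\tag{9}
$$

observed on $[0,T]$ with $T>0$. In this section, signals are smooth functions on $[0,T]$ and $q=d/dt$. Windows are replaced by the jets $s^{\langle k\rangle}=[s\ \ qs\ \cdots\ q^{k-1}s]^\top$.

The input–output jets of the system are again the vectors (2), where $v$ is the input jet and $\xi$ is the current state. The data is informative for $L$ if its jets at finitely many instants in $(0,T)$ span this space.

**Theorem 2.** *Consider (9) with $(A,B)$ controllable and Assumption 1 in force. For every $T>0$, statements (a)–(c) of Theorem 1 hold with the conditions on $T$ removed.*

*Proof.* Facts (F1) and (F2) hold with initial derivatives in place of initial values. The proof of the identities (4) is unchanged, and so is the proof of (a).

Let $N_g\ge L$, and suppose that the data is not informative. By (4), the jets $\ell^{\langle L+n\rangle}(t)$, $t\in(0,T)$, do not span $\mathbb R^{L+n}$, since otherwise finitely many of them would. Hence a nonzero polynomial $f$ with $\deg f<L+n$ annihilates $\ell$. Taking $m=\gcd(f,pa)$ gives (6), and Step 2 applies word for word.

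Finally, let Assumption 2 hold, so that $\bar x(t)=e^{At}\bar x_0$. Let $V$ be the span of the pairs $(w(t),\bar x(t))$, $t\in(0,T)$. It is contained in the right-hand side of (8). Being closed, it contains all the derivatives $(S_g^kw_0,A^k\bar x_0)$ at $t=0$, and these span that right-hand side by the first paragraph of Step 3. Thus (8) holds, and the rest of Step 3 gives $F=E$. ∎

## V. Conclusion

For a controllable SISO system driven by a minimal signal generator, the "almost all" and "all" parts of Yang and Lee's theorem both follow from the single inequality (7). Neither part needs observability of the system or disjoint spectra. The Sylvester equation serves only to express the exceptional set in its original form. The proof relies on the flat output being scalar, and we make no claim about systems with several inputs.
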